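\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{E}
\newcommand{\tri}{\boldsymbol{\Delta}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Wa}{\mathsf{W}}

\begin{document}

\title{\bf Mass lumping and the polynomial degree in the SPDE approach with bivariate splines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Mat\'ern field represented with bivariate splines becomes a Gaussian Markov random field once the mass matrix is lumped. Existing error bounds for this step keep the degree $d$ fixed and let the mesh size $h$ decrease. We determine what happens when the degree increases. On any fixed triangulation of a convex polygon the Markov field converges, but it carries a spurious nugget effect. The variance of the nugget is asymptotically $1/\log d$ times the Mat\'ern variance, whatever the triangulation, the range and the integer smoothness. The mean squared error therefore decays only logarithmically, although the covariance function converges at an algebraic rate. For smoothness one we show that the error has exact order $\min\{h^24^dd^{-7/2},1/\log(d/h)\}$ outside a narrow window around the transition at $d=\log_2(1/h)$. A second standard form of lumping, which has the same rate for fixed degree, diverges exponentially in $d$.
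\end{abstract}

\section{Introduction}
\label{sec:intro}
Inference for a Gaussian field observed at many locations is expensive because its covariance matrices are dense. \cite{lrl} reduced this cost for Mat\'ern fields by starting from the stochastic partial differential equation (SPDE)
\begin{equation}\label{spde}
(\kappa^2-\Delta)^{\alpha/2}x=W,
\end{equation}
where $W$ is Gaussian white noise and $\kappa>0$. On $\mathbb{R}^2$ the stationary solution has Mat\'ern covariance with smoothness $\nu=\alpha-1$ and variance
\begin{equation}\label{sigma}
\sigma^2=\frac{1}{4\pi(\alpha-1)\kappa^{2\alpha-2}}=\frac1{4\pi}\int_0^\infty\frac{d\lambda}{(\kappa^2+\lambda)^\alpha}.
\end{equation}
They discretised (\ref{spde}) with linear finite elements and replaced the mass matrix by the diagonal matrix of its row sums. This step, called mass lumping, makes the weights a Gaussian Markov random field (GMRF) for every integer $\alpha$.

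\cite{lgl} extended the construction to continuous splines of arbitrary degree $d$. Their motivation was the $p$-version of the finite element method, in which accuracy is gained by raising the degree on a fixed triangulation. They worked in the Bernstein basis, whose row sums are positive for every $d$, so that lumping always gives a valid GMRF. Their bound on the lumping error is of order $h^2$ in the mesh size $h$, for fixed $d$. It leaves open whether the Markov field converges in the $p$-version, and how fast.

Later analyses also keep the degree fixed. Convergence rates without lumping were obtained by \cite{bkk} and \cite{ck}. The work closest to ours is \cite{abs}, where it is proved that two common forms of lumping preserve the $L^2$ convergence rate of the covariance function, for rates below order two. That theory treats the lumped and exact norms as equivalent, whereas for splines the equivalence constant grows exponentially with $d$. In isogeometric analysis, row-sum lumping is known to reduce the accuracy of the lowest eigenvalues to second order in model problems \citep{crbh}, and it never raises an eigenvalue \citep{vsb}. On trimmed meshes it can create spurious low modes; see \cite{hollweck} and the references there. For grids, \cite{guinness} found that the SPDE approximation puts too much power at high frequencies. We know of no error estimate for the lumped field that is explicit in the degree.

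In this paper we give such estimates, with matching lower bounds. As $d\to\infty$ on a fixed triangulation, the Markov field behaves as the true field plus an independent, rapidly oscillating field of variance about $\sigma^2/\log d$. This term is almost invisible in the $L^2$ norm of the covariance function, but it dominates the error in the variance and in the sample paths. For $\alpha=2$ we then treat all pairs $(h,d)$ and locate the degree at which the logarithmic behaviour sets in.

Section \ref{sec:main} describes the lumped fields and states the results. Section \ref{sec:discuss} discusses their meaning and their limits. All proofs are given in the Appendix.

\section{Mass lumping with bivariate splines}
\label{sec:main}
\subsection{B-form splines and the lumped mass matrix}
Let $\Omega\subset\mathbb{R}^2$ be a convex polygon, with the unit of length chosen so that its diameter is at most $1/2$. Let $\tri$ be a triangulation of $\Omega$ with $N$ triangles and longest edge $h$. We assume that each triangle contains a disc of radius $\varrho h$ for a fixed $\varrho>0$. Write $S_d=S_d^0(\tri)$ for the continuous splines of degree $d\ge1$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$.

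On a triangle with barycentric coordinates $b_1,b_2,b_3$, a spline is a combination of the Bernstein polynomials $\frac{d!}{i!j!k!}b_1^ib_2^jb_3^k$, $i+j+k=d$. These are indexed by the domain points $\zeta$ with barycentric coordinates $(i,j,k)/d$. Joining the Bernstein polynomials that share a domain point gives the basis $\{\psi_\zeta\}$ of $S_d$ \citep{ls}. The mass, stiffness and lumped mass matrices are
$$\bM_{\zeta\zeta'}=\langle\psi_\zeta,\psi_{\zeta'}\rangle,\qquad \bK_{\zeta\zeta'}=\langle\nabla\psi_\zeta,\nabla\psi_{\zeta'}\rangle,\qquad \tilde\bM=\operatorname{diag}\Big(\sum_{\zeta'}\bM_{\zeta\zeta'}\Big).$$

\subsection{Markov approximations}
Let $\alpha\ge2$ be an integer and let $x$ solve (\ref{spde}) on $\Omega$ with Neumann boundary conditions. Its covariance operator is $\Sigma=(\kappa^2-\Delta)^{-\alpha}$. Replacing $\bM$ by $\tilde\bM$ in the Galerkin precision matrices of \citet[Theorem 1]{lgl} gives
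$$\tilde{\mathbf Q}_\alpha=\tilde\bM(\kappa^2\mathbf I+\tilde\bM^{-1}\bK)^\alpha.$$
Their Markov approximation is $\tilde x=\sum w_\zeta\psi_\zeta$ with $\mathbf w\sim N(\mathbf 0,\tilde{\mathbf Q}_\alpha^{-1})$. We denote its covariance operator by $\tilde\Sigma$. For $\alpha=2$ we also consider the field $\hat x$ whose weights have precision
$$\hat{\mathbf Q}_2=(\kappa^2\bM+\bK)\tilde\bM^{-1}(\kappa^2\bM+\bK).$$
In the terminology of \cite{abs}, $\tilde x$ is the fully lumped approximation and $\hat x$ is the basic one.

We measure the error of an approximation $x'$ by
$$\err(x')=\inf\E\|x'-x\|^2,$$
where the infimum is over all couplings of the two fields. This is the squared Wasserstein distance. Our lower bounds therefore hold however the approximation is simulated.

\subsection{Approximation properties on a fixed triangulation}
The first result describes the $p$-version.

\begin{theorem}\label{th1}
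Fix $\tri$, $\kappa$ and an integer $\alpha\ge2$, and let $d\to\infty$. There are $c>0$ and covariance operators $Z_d$ such that, in the trace and Hilbert--Schmidt norms,
\begin{equation}\label{decomp}
\|\tilde\Sigma-\Sigma-Z_d\|_{\tr}=\cO(d^{-c}),\qquad \|Z_d\|_{\HS}=\cO(d^{-c}).
\end{equation}
In particular, the covariance function of $\tilde x$ converges to that of $x$ in $L^2(\Omega\times\Omega)$ at the rate $\cO(d^{-c})$. However, with $\sigma^2$ as in (\ref{sigma}),
\begin{itemize}
\item[(1)] $\displaystyle\int_\Omega\Big|\Var\tilde x(u)-\Var x(u)-\frac{\sigma^2}{\log(d\log d)}\Big|\,du=\cO\Big(\frac1{\log^2d}\Big)$,
\item[(2)] $\displaystyle\err(\tilde x)=\frac{\sigma^2|\Omega|}{\log(d\log d)}+\cO\Big(\frac1{\log^2d}\Big)$,
\item[(3)] $\E\|\tilde x\|_{H^\delta(\Omega)}^2\to\infty$ for every $0<\delta\le1$.
\end{itemize}
\end{theorem}

Thus $Z_d$ acts as a nugget effect: it adds to the variances and has a much smaller effect on the covariances. Its leading size relative to $\sigma^2$ does not depend on $\tri$, $\kappa$ or $\alpha$. By (3), there is no mean square convergence in any Sobolev space of positive order, however smooth $x$ is.

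The proof makes the following picture precise. Lumping multiplies the mass of a wave of frequency $\xi$ by about $m=\exp(\xi'A\xi/d)$, where the matrix $A$ depends on the position in the triangle. The eigenvalue attached to this wave is then $|\xi|^2/m$, which first increases with $|\xi|$ and then returns to zero. So the low part of the spectrum occurs a second time, at frequencies with $\xi'A\xi\approx d\log d$. The second copy contributes the integral (\ref{sigma}) again, with a Jacobian of about $1/\log d$.

\subsection{Approximation properties under joint refinement}
We now let both $h$ and $d$ vary. We take $\alpha=2$, which is the value used in the experiments of \cite{lgl}.

\begin{theorem}\label{th2}
Let $\alpha=2$ and $\epsilon>0$, and put
$$\mathcal E(h,d)=\min\Big\{\frac{h^24^d}{d^{7/2}},\ \frac1{\log(d/h)}\Big\}.$$
There are constants $c,C>0$, depending only on $\Omega,\kappa,\varrho,\epsilon$, such that the following hold for all $\tri$ and $d\ge1$.
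\begin{itemize}
\item[(1)] If $d\le\log_2(1/h)$ or $d\ge(1+\epsilon)\log_2(1/h)$, then $c\,\mathcal E(h,d)\le\err(\tilde x)\le C\mathcal E(h,d)$.
\item[(2)] For the remaining $d$, we have $c\,d^{-1/2}\mathcal E(h,d)\le\err(\tilde x)\le C\mathcal E(h,d)$.
\item[(3)] For all $d$, we have $c\,h^24^dd^{-7/2}\le\err(\hat x)\le Ch^24^dd^{-7/2}$.
\end{itemize}
\end{theorem}

Hence $\tilde x$ converges whenever $\dim S_d\to\infty$, while $\hat x$ converges if and only if $h2^dd^{-7/4}\to0$. The best error attainable with $\dim S_d$ basis functions has order $h^2/d^2$, and the Galerkin field without lumping attains it. Along a sequence of discretisations, either lumped field attains this order if and only if $d$ stays bounded.

\subsection{The least squares field}
For $\alpha=2$ and $d\ge2$, \cite{lgl} also proposed the precision matrix $\kappa^4\bM+2\kappa^2\bK+\mathbf R$, where $\mathbf R_{\zeta\zeta'}=\sum_{T\in\tri}\int_T\Delta\psi_\zeta\Delta\psi_{\zeta'}$. It is sparse without lumping, so it might seem to avoid the problem. It has, however, a different limit.

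\begin{prop}\label{prop1}
The covariance operator $\Sigma^{LS}$ of the least squares field satisfies
$$\|\Sigma^{LS}-(\kappa^4-2\kappa^2\Delta)^{-1}\|\le Ch^2$$
in operator norm, with $C$ independent of $d$.
\end{prop}

The limit as $h\to0$ is a massive free field, which has infinite pointwise variance. The weak convergence to $x$ stated without proof in Section 2.3 of \cite{lgl} therefore does not hold for this matrix.

\section{Discussion}
\label{sec:discuss}
Raising the degree and lumping the mass in the Bernstein basis work against each other. On a fine mesh the error first grows like $4^dd^{-7/2}$. It levels off near $d=\log_2(1/h)$ and then decays logarithmically. Convergence of the covariance function in $L^2$ does not reveal this slow decay, so the marginal variances of a lumped field should be checked separately.

These results concern the prior at fixed parameters. They do not contradict the good predictions reported by \cite{lgl}, which were obtained with $d\le5$ and with parameters fitted to the data. The effect of the nugget on parameter estimates remains to be studied. We have also not determined the exact order of the error in the window of Theorem \ref{th2}(2), or the analogue of Theorem \ref{th2} for $\alpha\ge3$.

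\appendix
\section{Appendix}
Below, $c$ and $C$ are positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. For example, $N\asymp h^{-2}$. We write $g\otimes g$ for the operator $f\mapsto\langle f,g\rangle g$, and $\|v\|_{H^1}^2=\kappa^2\|v\|^2+\|\nabla v\|^2$.

\subsection{Preliminaries}
\paragraph{Orthogonal polynomials.}
Let $\cV_k$ be the space of functions, not necessarily continuous, which on each triangle are polynomials of degree $k$ orthogonal to all polynomials of lower degree. Its dimension is $N(k+1)$. Let $\Pi_k$ be the orthogonal projection onto $\cV_k$, and define $\Pi_{\le k}$, $\Pi_{>k}$ and so on by summation. On $T=\langle\mathbf v_1,\mathbf v_2,\mathbf v_3\rangle$ put
$$b=b_1b_2b_3,\qquad A=\sum_{i<j}b_ib_j(\mathbf v_i-\mathbf v_j)(\mathbf v_i-\mathbf v_j)',\qquad \cJ=-\operatorname{div}(A\nabla).$$
The operator $\cJ$ is symmetric on $C^\infty(\bar T)$, with quadratic form $\int_T\nabla f'A\nabla\bar f$, and equals $k(k+2)$ on $\cV_k$ \citep{dx}. We have $\det A=4|T|^2b$. Since some $b_i$ is at least $1/3$, we also have $ch^2\min_ib_i\le A\le h^2$. Therefore, for $f\in C^\infty(\bar T)$,
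\begin{equation}\label{bern}
\sum_kk(k+2)\|\Pi_kf\|_T^2\le h^2\|\nabla f\|_T^2,\qquad
\|\nabla(bf)\|_T^2\le \frac{C}{h^2}\sum_k(k+1)^2\|\Pi_kf\|_T^2 .
\end{equation}

Put $\mu_0=1$ and, for $1\le k\le d$,
$$\mu_k=\prod_{j=1}^k\frac{d+j+2}{d-j+1}=\binom{2d+2}{d}\Big/\binom{2d+2}{d-k},\qquad \omega_k=\frac{h^2(\mu_k-1)}{k(k+2)}.$$
Let $\cM=\sum_{k\le d}\mu_k\Pi_k$ and $\cB=\sum_{k\le d}(\mu_k-1)\Pi_k$. The next lemma restates the known spectrum of the Bernstein mass matrix \citep{derriennic,kirby}.

\begin{lemma}\label{lem1}
If $f,g\in S_d$ have weights $\mathbf w_f,\mathbf w_g$, then $\mathbf w_f'\tilde\bM\mathbf w_g=\langle\cM f,g\rangle$.
\end{lemma}
\noindent\emph{Proof.} Each Bernstein polynomial $B_\zeta$ on $T$ has integral $I_T=|T|/\binom{d+2}2$, and the $B_\zeta$ sum to one. So $T$ contributes $I_T\sum_\zeta c_\zeta(f)c_\zeta(g)$ to the left side, where $c_\zeta$ denotes the B-coefficient. By \cite{derriennic}, the Bernstein--Durrmeyer operator $\varphi\mapsto I_T^{-1}\sum_\zeta\langle\varphi,B_\zeta\rangle_TB_\zeta$ equals $1/\mu_k$ on $\cV_k$ for $k\le d$. Applying it to $\cM f$ gives $I_Tc_\zeta(f)=\langle\cM f,B_\zeta\rangle_T$, and the claim follows. \hfill$\square$

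\paragraph{Solution operators.}
The solution operator $X$ of a positive quadratic form $\mathfrak q$ on a space $V$ is defined by $Xf\in V$ and $\mathfrak q(Xf,v)=\langle f,v\rangle$ for $v\in V$. It satisfies
\begin{equation}\label{var}
\langle f,Xf\rangle=\max_{0\ne v\in V}|\langle f,v\rangle|^2/\mathfrak q(v).
\end{equation}
Let $G=(\kappa^2-\Delta)^{-1}$ and $G_k$ be the solution operators of $\|v\|_{H^1}^2$ on $H^1(\Omega)$ and on $S_k$. Let $\tilde G$ be that of $\|\nabla v\|^2+\kappa^2\langle\cM v,v\rangle$ on $S_d$. Then $0\le\tilde G\le G_d\le G$. By Weyl's law, the $j$th eigenvalue of $G$ is of order $1/j$.

Since $\Omega$ is convex, $G$ is bounded from $L^2$ to $H^2$ \citep{grisvard}. The $H^1$-orthogonal projection $P_k$ onto $S_k$ satisfies $\|f-P_kf\|_{H^1}\le C(h/k)\|f\|_{H^2}$ \citep{bs}. By Galerkin orthogonality and duality,
\begin{equation}\label{hp}
0\le G-G_k\le Ch^2/k^2,\qquad \|v-P_kv\|\le C(h/k)\|v\|_{H^1}.
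\end{equation}
If $0\le X\le G$, its $j$th eigenvalue is at most $\min\{\|X\|,C/j\}$. Hence
\begin{equation}\label{hs}
\|X\|_{\HS}^2\le C\|X\|,\qquad \tr X\le C\log(1+\operatorname{rank}X).
\end{equation}

\begin{lemma}\label{lem2}
The sequence $\omega_k$ is increasing, with $\omega_1=h^2/d$. For $1\le k\le d$ and $v\in S_k$,
$$\frac{k(k+2)}{d+3/2}\le\log\mu_k\le\frac{Ck^2}{d},\qquad \langle\cB v,v\rangle\le\omega_k\|\nabla v\|^2.$$
Moreover, $\|G-\tilde G\|_{\HS}^2\le Ch^2/d$.
\end{lemma}
\noindent\emph{Proof.} We have $\mu_j-\mu_{j-1}=(2j+1)\mu_{j-1}/(d-j+1)$ and $k(k+2)=\sum_{j=1}^k(2j+1)$. So $\omega_k/h^2$ is a weighted mean of the first $k$ terms of an increasing sequence. The lower bound on $\log\mu_k$ follows from $\log(\mu_j/\mu_{j-1})=2\operatorname{artanh}\frac{2j+1}{2d+3}$. So does the upper bound for $k\le d/2$; for larger $k$ use $\mu_k\le4^{d+1}$. The bound on $\cB$ follows from (\ref{bern}). Finally let $k=\lceil\sqrt d\rceil$, so that $\omega_k\le Ch^2/d$. By (\ref{var}), $\tilde G\ge G_k/(1+\kappa^2\omega_k)$. Thus $0\le G-\tilde G\le Ch^2/d$ by (\ref{hp}), and (\ref{hs}) applies. \hfill$\square$

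\paragraph{Distances between Gaussian fields.}
Let $\Wa(X,Y)$ be the Wasserstein distance between centred Gaussian laws with covariance operators $X$ and $Y$. For any orthogonal projection $P$,
\begin{equation}\label{wass}
(\tr PX)^{1/2}-(\tr PY)^{1/2}\le\Wa(X,Y)\le\|X^{1/2}-Y^{1/2}\|_{\HS}\le\|X-Y\|_{\tr}^{1/2}.
\end{equation}
The first bound is the triangle inequality, the second uses a common white noise, and the third is the inequality of \cite{ps}. Adding the same independent field to both fields shows that $\Wa(X+Z,Y+Z)\le\Wa(X,Y)$.

\subsection{Proof of Theorem \ref{th1}}
Here $d$ is large, constants may depend on $\tri$ and $\alpha$, and functions may be complex. We replace $\kappa^2$ by a variable $t\in[\kappa^2,2\kappa^2]$ in $G$ and $\tilde G$. All estimates are uniform in $t$. By Lemma \ref{lem1}, $\tilde G$ is the covariance operator for weights with covariance $(t\tilde\bM+\bK)^{-1}$. Hence
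\begin{equation}\label{deriv}
\tilde\Sigma=\frac{(-\partial_t)^{\alpha-1}\tilde G}{(\alpha-1)!}\Big|_{t=\kappa^2},\qquad
\Sigma=\frac{(-\partial_t)^{\alpha-1}G}{(\alpha-1)!}\Big|_{t=\kappa^2}.
\end{equation}
We approximate $\tilde G$ in trace norm, using the parameters
$$\rho=d^{-1/4},\quad\eta=d^{-1/8},\quad\beta=d^{-1/32},\quad q=d^{127/128},\quad n=\lfloor2\sqrt{d\log d}\rfloor,\quad s=n(n+2).$$

\paragraph{Step 1: low frequencies.}
Put $G^+=G(1+qG)^{-1}$ and $\tilde G^+=\tilde G(1+q\tilde G)^{-1}$. The latter is the solution operator on $S_d$ of
$$\mathfrak q(v)=\|\nabla v\|^2+t\langle\cM v,v\rangle+q\|v\|^2.$$
We have $\|\tilde G^+\|_{\HS}\le\|G^+\|_{\HS}\le Cq^{-1/2}$. With $X=G-\tilde G$, the resolvent identity reads $G^+-\tilde G^+=(1-q\tilde G^+)X(1-qG^+)$. By Lemma \ref{lem2},
\begin{equation}\label{low}
\|(G-G^+)-(\tilde G-\tilde G^+)\|_{\tr}=q\|\tilde G^+X+(1-q\tilde G^+)XG^+\|_{\tr}\le C(q/d)^{1/2}.
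\end{equation}

\paragraph{Step 2: wave packets.}
We analyse $\tilde G^+$ with coherent states, a standard tool for Weyl asymptotics \citep[Chapter 12]{ll}. Let $\Omega'$ be the set of points of $\Omega$ at distance at least $\beta$ from every edge of $\tri$. Fix a smooth real function $\chi$ supported in the unit disc with $\int\chi^2=1$. For $z=(y,\xi)\in\Omega'\times\mathbb{R}^2$ put
$$g_z(u)=\rho^{-1}\chi\Big(\frac{u-y}\rho\Big)e^{i\xi\cdot u},\qquad a=\xi'A(y)\xi,\qquad m=e^{a/d},\qquad p=|\xi|^2+tm+q.$$
Let $\Gamma=\{z:a\le s\}$, $dz=dy\,d\xi/(4\pi^2)$ and $F=\int_\Gamma g_z\otimes g_z\,dz$. Plancherel's theorem gives $0\le F\le1$. Since $\int_T(\det A)^{-1/2}=2\pi$, there is $\theta\in[1-C\sqrt\beta,1]$ such that
\begin{equation}\label{vol}
\int_{\{a\le s'\}}dz=\theta Ns'/2\qquad\text{for all }s'\ge0.
\end{equation}
We claim that
\begin{equation}\label{quasi}
\|\tilde G^+g_z-g_z/p\|\le C\eta s^{1/2}q^{-3/2},\qquad z\in\Gamma.
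\end{equation}

Write $g=g_z$, and let $T$ be the triangle that contains its support. On this support $\min b_i\ge c\beta$ and $b\ge c\beta^2$. In particular $|\xi|^2\le Cs/\beta\le d^{17/16}$. Put $f=g/b$. The product rule gives
\begin{equation}\label{resid}
\|(-\Delta-|\xi|^2)g\|+\|(\cJ-a)g\|+\beta^2\|(\cJ-a)f\|\le C\Big(\rho|\xi|^2+\frac{|\xi|}\rho+\frac1{\rho^2}\Big)\le Cd^{13/16}.
\end{equation}
Thus $\|(\cJ-a)f\|\le C\eta d$. Let $l$ be the largest integer with $l(l+2)\le a+d$, and put $v=b\,\Pi_{\le l}f$. This function vanishes on $\partial T$ and outside $T$, so $v\in S_{l+3}\subset S_d$. We have $g-v=b\,\Pi_{>l}f$. For $k>l$,
$$k(k+2)-a>d,\qquad \frac{(k+1)^2}{(k(k+2)-a)^2}\le\frac{Cs}{d^2}.$$
Together with (\ref{bern}), these bounds give
\begin{equation}\label{close}
\|g-v\|\le C\eta,\qquad\|\nabla(g-v)\|\le C\eta s^{1/2}.
\end{equation}
For $k\le l+3$ we have $k(k+2)\le a+2d$ and $\log\mu_k=k(k+2)/d+\cO(k^3/d^2)$. Hence $\mu_k\le Cm$ and $|\mu_k-m|\le Cm(\eta+|k(k+2)-a|/d)$. Writing $v=\Pi_{\le l+3}g+\Pi_{\le l+3}(v-g)$ and using (\ref{resid}) and (\ref{close}), we obtain $\|\cM v-mv\|\le C\eta m$.

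Now put $v_0=v-p\tilde G^+g$. For $\phi\in S_d$,
$$\mathfrak q(v_0,\phi)=\langle\nabla(v-g),\nabla\phi\rangle+\langle r,\phi\rangle,\qquad r=(-\Delta-|\xi|^2)g+t(\cM v-mg)+q(v-g).$$
Here $\|r\|\le C\eta p$, because $d^{13/16}\le\eta q$. The choice $\phi=v_0$ gives $\|v_0\|\le q^{-1/2}\|\nabla(v-g)\|+\|r\|/q$. With (\ref{close}) and $p\ge q$, this proves (\ref{quasi}). Integrating over $\Gamma$ and using (\ref{vol}), we get
\begin{equation}\label{onF}
\Big\|\tilde G^+F-\int_\Gamma\frac{g_z\otimes g_z}p\,dz\Big\|_{\tr}\le C\eta(s/q)^{3/2}=\cO(d^{-c}).
\end{equation}

\paragraph{Step 3: the remainder.}
A dimension count controls the part that the packets miss, including the neighbourhood of the edges. By (\ref{resid}), $\|\Pi_{>n}g_z\|^2\le\min\{1,Cd^{13/8}(s-a)^{-2}\}$. By (\ref{vol}), the integral of this over $\Gamma$ is at most $Cd^{13/16}$. Therefore
$$\tr\Pi_{\le n}(1-F)=N\binom{n+2}2-\frac{\theta Ns}2+\int_\Gamma\|\Pi_{>n}g_z\|^2dz\le C(n+s\sqrt\beta+d^{13/16})\le Cd^{63/64}\log d.$$
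Lemma \ref{lem2} gives $\mu_{n+1}\ge d^3$. In (\ref{var}) we drop the gradient term and the continuity requirement, and obtain
$$\tilde G^+\le\sum_{k\le d}(t\mu_k+q)^{-1}\Pi_k\le q^{-1}\Pi_{\le n}+Cd^{-3}\Pi_{\le d}.$$
So $\tr\tilde G^+(1-F)=\cO(d^{-c})$. By (\ref{hs}), $\tr\tilde G^+\le\tr\tilde G\le C\log d$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{offF}
\|\tilde G^+(1-F)\|_{\tr}\le(\tr\tilde G^+)^{1/2}\big(\tr\tilde G^+(1-F)\big)^{1/2}=\cO(d^{-c}).
\end{equation}

\paragraph{Step 4: differentiation in $t$.}
By (\ref{low}), (\ref{onF}) and (\ref{offF}), the operator
$$\Phi(t)=\tilde G-(G-G^+)-\int_\Gamma p^{-1}g_z\otimes g_z\,dz$$
has trace norm $\cO(d^{-c})$. Each of $\tilde G$ and the integral is a positive combination of rank one operators with coefficients $(t+\lambda)^{-1}$, $\lambda\ge0$, and has trace $\cO(\log d)$. The derivatives of $G$ and $G^+$ of order $\alpha$ are bounded in trace norm. Hence $\|\Phi^{(\alpha)}(t)\|_{\tr}\le C\log d$. A forward difference of order $\alpha-1$ with step $\tau$ gives
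$$\|\Phi^{(\alpha-1)}(\kappa^2)\|_{\tr}\le C(\tau^{1-\alpha}d^{-c}+\tau\log d).$$
We take $\tau=d^{-c/\alpha}$. The derivative of $G^+$ of order $\alpha-1$ has trace norm $\cO(q^{1-\alpha})$. So (\ref{deriv}) gives the first part of (\ref{decomp}), with a smaller $c$ and with
$$Z_d=\int_\Gamma\frac{m^{\alpha-1}}{(|\xi|^2+\kappa^2m+q)^\alpha}\,g_z\otimes g_z\,dz.$$
This operator is real because $\Gamma$ is symmetric in $\xi$, and it satisfies $0\le Z_d\le(C/q)F\le C/q$.

\paragraph{Step 5: the variance of $Z_d$.}
The diagonal of the kernel of $Z_d$ is the convolution of the probability density $\rho^{-2}\chi^2(\cdot/\rho)$ with $1_{\Omega'}\Psi$, where
$$\Psi(y)=\frac1{4\pi^2}\int_{a\le s}\frac{m^{\alpha-1}\,d\xi}{(|\xi|^2+\kappa^2m+q)^\alpha}.$$
For a unit vector $e$, put $D=d/(e'A(y)e)$. Then $cd\le D\le Cd/\beta$ and $|\log(D/d)|\le C+|\log b(y)|$. Along the direction $e$ we use the variable $w=a/d$, so that $|\xi|^2=Dw$. Then $4\pi\Psi(y)$ is the mean over $e$ of
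$$I=\int_0^{s/d}\frac{De^{-w}\,dw}{(\kappa^2+\lambda(w))^\alpha},\qquad\lambda(w)=(Dw+q)e^{-w}.$$
For $w\le\frac13\log d$ the integrand is at most $(D/q)(d^{1/3}/q)^{\alpha-1}\le d^{-1/2}$. On the rest of the range, $w\asymp\log d$ and
$$\lambda'(w)=-De^{-w}(w-1+q/D).$$
There $\lambda$ decreases from a value above $d^{1/2}$ to a value below $d^{-2}$, since $s/d=4\log d+o(1)$. Write $\ell=\log(d\log d)$. From $w=\log(Dw+q)-\log\lambda$ we get
$$w-1+q/D=\ell+\cO(1+|\log b(y)|+|\log\lambda|),$$
and the left side is at least $c\log d$. Changing the variable to $\lambda$ gives
$$I=\frac1\ell\int_0^\infty\frac{d\lambda}{(\kappa^2+\lambda)^\alpha}+\cO\Big(\frac{1+|\log b(y)|}{\log^2d}\Big).$$
The function $\log b$ is integrable, and the convolution of $1_{\Omega'}$ differs from $1_\Omega$ by $\cO(\beta)$ in $L^1$. By (\ref{sigma}), the diagonal of $Z_d$ therefore equals $\sigma^2/\ell+\cO(\log^{-2}d)$ in $L^1(\Omega)$. In particular
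$$\tr Z_d=\sigma^2|\Omega|/\ell+\cO(\log^{-2}d),\qquad\|Z_d\|_{\HS}^2\le\|Z_d\|\tr Z_d\le C/q.$$
This completes (\ref{decomp}). The $L^1$ norm of the diagonal of an operator is at most its trace norm, so (1) follows.

\paragraph{Step 6: sample paths.}
By (\ref{wass}) and (\ref{decomp}), $\err(\tilde x)\le\tr Z_d+\cO(d^{-c})$. Let $P$ project onto the orthogonal complement of the first $J=\lceil\sqrt d\rceil$ Neumann eigenfunctions. Then
$$\tr P\Sigma\le C/J,\qquad\tr P\tilde\Sigma\ge\tr Z_d-CJ/q-\cO(d^{-c}).$$
The lower bound in (\ref{wass}) now gives (2). For $0<\delta\le1$ the norm of $H^\delta$ is equivalent to $\|G^{-\delta/2}\cdot\|$. So $\E\|\tilde x\|_{H^\delta}^2\ge cJ^\delta\tr P\tilde\Sigma\to\infty$, which is (3). \hfill$\square$

\subsection{Proof of Theorem \ref{th2}}
Now $\Sigma=G^2$. By Lemma \ref{lem1}, the covariance operators of $\tilde x$ and $\hat x$ are
$$\tilde\Sigma=\tilde G\cM\tilde G=\tilde G^2+\tilde Y,\qquad\hat\Sigma=G_d\cM G_d=G_d^2+\hat Y,$$
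where $\tilde Y=\tilde G\cB\tilde G$ and $\hat Y=G_d\cB G_d$. Choose an $H^1$-orthonormal basis $\{e_j\}$ of $S_d$ with $\kappa^2\langle\cB e_i,e_j\rangle=\gamma_j\delta_{ij}$. Then $G_d=\sum e_j\otimes e_j$ and $\tilde G=\sum(1+\gamma_j)^{-1}e_j\otimes e_j$, so
\begin{equation}\label{Y}
\kappa^2\tilde Y=\sum_j\frac{\gamma_j}{(1+\gamma_j)^2}\,e_j\otimes e_j\le\sum_j\gamma_j\,e_j\otimes e_j=\kappa^2\hat Y.
\end{equation}
Put $\Lambda=\log(d/h)$. By Stirling's formula, $\omega_d/d\asymp h^2\mu_d/d^3\asymp h^24^dd^{-7/2}$.

\paragraph{Step 1: the exponential upper bound.}
Split $\hat Y=Y_1+Y_2$ with $Y_1=(\mu_1-1)G_d\Pi_1G_d$. For $2\le k\le d$ we have $\|\Pi_kG_d\|=\|\Pi_k(G_d-G_{k-1})\|\le Ch^2/k^2$. Since $\mu_k\ge2\mu_{k-1}$ for $k\ge d/3$,
$$\tr Y_2\le C\sum_{k=2}^d\mu_k\,Nk\,h^4/k^4\le Ch^2\mu_d/d^3.$$
Let $X\ge0$ solve $G_dX+XG_d=Y_1$ on $S_d$. Then $G_d^2+Y_1\le(G_d+X)^2$. As the square root is operator monotone, $0\le(G_d^2+Y_1)^{1/2}-G_d\le X$. In an orthonormal eigenbasis of $G_d$, with eigenvalues $g_i$, we have $X_{ij}=(\mu_1-1)(\Pi_1)_{ij}\,g_ig_j/(g_i+g_j)$. By (\ref{bern}),
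$$\|X\|_{\HS}\le(\mu_1-1)\|G_d^{1/2}\Pi_1G_d^{1/2}\|_{\HS}\le\omega_1\sqrt{2N}\le Ch/d.$$
For $Y=\tilde Y$ or $Y=\hat Y$, operator monotonicity, (\ref{Y}) and (\ref{wass}) give
$$\Wa(G_d^2+Y,G_d^2)\le\|(G_d^2+\hat Y)^{1/2}-G_d\|_{\HS}\le(\tr Y_2)^{1/2}+\|X\|_{\HS}.$$
Both $\Wa(G_d^2,G^2)$ and $\Wa(\tilde G^2+\tilde Y,G_d^2+\tilde Y)$ are at most $\|G-\tilde G\|_{\HS}$. By Lemma \ref{lem2},
\begin{equation}\label{upper1}
\err(\tilde x)+\err(\hat x)\le C\omega_d/d.
\end{equation}

If $\omega_d\le1$, then $\omega_d/d\le C/\Lambda$. This is clear when $d\ge\Lambda/2$, and otherwise $h^24^d/d^2=4^de^{-2\Lambda}\le e^{-\Lambda}$. The same bound holds if $\Lambda$ is bounded, since $d$ is then bounded. So in Steps 2 to 4 we may assume that $\omega_d>1$ and that $\Lambda$ is large.

\paragraph{Step 2: the critical degree.}
Define $n$ by $\omega_n\le1<\omega_{n+1}$, so that $1\le n<d$. Then $\mu_n\le4d^2/h^2$ and $\mu_{n+1}>(n+1)^2/h^2\ge16$. By Lemma \ref{lem2}, the first inequality gives $n^2\le Cd\Lambda$. The second gives $n\ge c\sqrt d$ and then, on substituting this back, $n^2\ge cd\Lambda$. With $r=\lceil d/n\rceil$ we have
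\begin{equation}\label{crit}
n^2\asymp d\Lambda,\qquad rn\asymp d,\qquad n/r\asymp\Lambda.
\end{equation}
For $n/2\le k\le d$ we have $k^2\ge6d$, and hence
$$\frac{\omega_k}{\omega_{k-1}}\ge\Big(1+\frac{2k}d\Big)\Big(1-\frac2k\Big)\ge1+\frac kd\ge2^{k/d}.$$
Writing $n_1=\lceil n/2\rceil$, we conclude that
\begin{equation}\label{growth}
\omega_k\le2^{-(n-k)/(2r)}\ \ (n_1\le k\le n),\qquad\omega_{n_1}\le e^{-c\Lambda},\qquad\omega_k\ge2^{(k-n)/r-1}\ \ (k>n).
\end{equation}

\paragraph{Step 3: counting the modes near the critical degree.}
We prove that
\begin{equation}\label{count}
\sum_j\frac{\gamma_j}{(1+\gamma_j)^2}\le CNd.
\end{equation}
The terms are bounded by $\gamma_j$ for the smallest eigenvalues, by $1/\gamma_j$ for the largest ones, and by $1$ for the rest.

By the min-max principle, the sum of the $\dim S_n$ smallest $\gamma_j$ is at most the trace of the form $\kappa^2\langle\cB v,v\rangle$ on $(S_n,\|\cdot\|_{H^1})$. By (\ref{bern}), (\ref{growth}) and (\ref{crit}), this trace is at most
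$$\kappa^2N\sum_{k=1}^n(k+1)\omega_k\le CN(n^2e^{-c\Lambda}+nr)\le CNd.$$

For the largest eigenvalues we construct a test space. Define the cuts
$$l_i=n+\lfloor2r\log_2(r/i)\rfloor,\qquad i=1,\dots,r.$$
Let $U$ consist of those $v\in\cV_{n+1}\oplus\dots\oplus\cV_d$ for which $\Pi_{\le l}v$ vanishes on the boundary of each triangle, for $l=d$ and for each cut $l<d$. Then $U\subset S_d$ and $U\cap S_n=\{0\}$. Each $l$ imposes at most $3Nl$ linear conditions, and $\sum_il_i\le rn+3r^2\le Cd$. Since $S_n$ is the kernel of $\Pi_{>n}$ on $S_d$,
\begin{equation}\label{codim}
\dim S_d-\dim S_n-\dim U\le CNd.
\end{equation}

For $n<k\le d$ let $l(k)$ be the largest cut smaller than $k$, and put $t_k=(k-n)/r$. We have
\begin{equation}\label{gap}
k-l(k)\le(7+t_k)2^{t_k/2}.
\end{equation}
Indeed, if $l_{i+1}<k\le l_i$, then $r/(i+1)<2^{t_k/2}$ and $l_i-l_{i+1}\le1+3r/i$. If $k>l_1$, then $r<2^{t_k/2}$ and $k-l(k)\le rt_k$.

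Next we bound gradients, taken triangle by triangle. Let $T$ have incentre $u_T$ and inradius $r_T$, and let $g\in\cV_k$. The polynomial $(u-u_T)\cdot\nabla g-kg$ has degree less than $k$. So the divergence theorem for $(u-u_T)g^2$ gives the Rellich identity
$$r_T\|g\|_{\partial T}^2=(2k+2)\|g\|_T^2.$$
If $j<k$ and $\phi\in\cV_j^2$, then $\langle\nabla g,\phi\rangle_T=\int_{\partial T}g\,\phi\cdot\mathbf n$. Applying the identity to $g$ and to $\phi$, we get
\begin{equation}\label{shell}
\|\Pi_j\nabla g\|\le C(k/h)\|g\|\qquad(g\in\cV_k,\ j<k).
\end{equation}
For $v\in U$ and a cut $l$, the block $\sum_{k:\,l(k)=l}\Pi_kv$ vanishes on each $\partial T$ and is orthogonal to polynomials of degree $l$. By integration by parts, its gradient is also orthogonal to them. Therefore
$$\nabla v=\mathcal Dv\quad(v\in U),\qquad\text{where }\mathcal D=\sum_{k=n+1}^d\Pi_{>l(k)}\nabla\Pi_k.$$
By (\ref{shell}), $\|\mathcal Dg\|^2\le C(k-l(k))k^2h^{-2}\|g\|^2$ for $g\in\cV_k$.

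Let $\{v_i\}$ be a basis of $U$ that is orthonormal for $\langle\cB\cdot,\cdot\rangle$. The sum of $\|\mathcal Dv_i\|^2+\kappa^2\|v_i\|^2$ is at most the same sum over such a basis of all of $\cV_{n+1}\oplus\dots\oplus\cV_d$. We may choose the latter basis inside the spaces $\cV_k$. By (\ref{growth}) and (\ref{gap}),
$$\sum_i\|v_i\|_{H^1}^2\le CN\sum_{k=n+1}^d\frac{k(k-l(k))}{\omega_k}\le CN\sum_{k>n}(n+rt_k)(7+t_k)2^{-t_k/2}\le CNr(n+r)\le CNd.$$
By the min-max principle, the sum of $1/\gamma_j$ over the $\dim U$ largest eigenvalues is at most $\kappa^{-2}\sum_i\|v_i\|_{H^1}^2$. By (\ref{codim}), at most $CNd$ eigenvalues belong to neither group. This proves (\ref{count}).

\paragraph{Step 4: the logarithmic upper bound.}
By (\ref{hp}), $\|e_j\|^2\le2\|P_{n_1}e_j\|^2+Ch^2/n^2$. Let $\{f_i\}$ be an orthonormal basis of $L^2(\Omega)$. Since $\langle P_{n_1}e_j,f_i\rangle=\langle e_j,G_{n_1}f_i\rangle_{H^1}$, Lemma \ref{lem2}, (\ref{hs}) and (\ref{growth}) give
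$$\sum_j\gamma_j\|P_{n_1}e_j\|^2=\kappa^2\sum_i\langle\cB G_{n_1}f_i,G_{n_1}f_i\rangle\le\kappa^2\omega_{n_1}\tr G_{n_1}\le C\Lambda e^{-c\Lambda}.$$
By (\ref{Y}), (\ref{count}) and (\ref{crit}),
$$\tr\tilde Y\le C\Lambda e^{-c\Lambda}+Ch^2Nd/n^2\le C/\Lambda.$$
Hence $\err(\tilde x)\le2\tr\tilde Y+2\|G-\tilde G\|_{\HS}^2\le C/\Lambda$. With (\ref{upper1}), this proves all the upper bounds.

\paragraph{Step 5: the variance in a single degree.}
We show, without any assumption on $\omega_d$ or $\Lambda$, that
\begin{equation}\label{lowshell}
\tr\Pi_k\tilde\Sigma\ge\frac ck\,\frac{\omega_k}{(1+\omega_k)^2},\qquad\tr\Pi_k\hat\Sigma\ge\frac{c\,\omega_k}k\qquad(6\le k\le d).
\end{equation}
On one triangle, the orthogonal polynomials of degree $j$ have the orthogonal basis
$$p^{(i)}_{j-i}(b_1)\,(1-b_1)^i\,L_i\Big(\frac{b_2-b_3}{1-b_1}\Big),\qquad0\le i\le j.$$
Here $L_i$ is the Legendre polynomial, and the $p^{(i)}_l$ are the Jacobi polynomials on $[0,1]$ for the weight $(1-t)^{2i+1}$ \citep{dx}. By their three-term recurrence, the singular values of $\Pi_{j+1}b_1\Pi_j$ are
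$$\frac{(j-i+1)(j+i+2)}{(2j+3)\sqrt{(2j+2)(2j+4)}}\ge\frac{j-i+1}{6(j+1)},\qquad0\le i\le j.$$
Fewer than $(j+1)/6$ of them lie below $1/36$, and the same holds for $b_2$ and $b_3$. Now
$$\Pi_kb\,\Pi_{k-3}=\Pi_kb_1\Pi_{k-1}b_2\Pi_{k-2}b_3\Pi_{k-3}.$$
So $\|\Pi_k(bf)\|\ge36^{-3}\|f\|$ on a subspace of $\cV_{k-3}$ of dimension at least $N(k-2)-N(k-1)/2\ge Nk/4$.

For such $f$ put $v=bf\in S_k$ and $g=\Pi_kv$. Then $\langle g,v\rangle=\|g\|^2$ and $\langle\cM v,v\rangle\le C\mu_k\|g\|^2$. By (\ref{bern}), $\|v\|_{H^1}\le C(k/h)\|g\|$. Thus (\ref{var}) gives $\langle g,\tilde Gg\rangle\ge c\|g\|^2/(k^2h^{-2}+\mu_k)$ on a subspace of $\cV_k$ of dimension at least $Nk/4$. It follows that
$$\tr\Pi_k\tilde\Sigma\ge\mu_k\|\Pi_k\tilde G\Pi_k\|_{\HS}^2\ge\frac{cNk\mu_k}{(k^2h^{-2}+\mu_k)^2}.$$
This gives the first part of (\ref{lowshell}). For the second, use $G_d$ in place of $\tilde G$, which removes $\mu_k$ from the denominator.

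\paragraph{Step 6: the lower bounds.}
We apply (\ref{wass}) with $P=\Pi_{\ge k}$. For the true field and $k\ge2$, (\ref{hp}) and (\ref{hs}) give
\begin{equation}\label{truetail}
\tr\Pi_{\ge k}\Sigma=\|\Pi_{\ge k}(G-G_{k-1})\|_{\HS}^2\le Ch^2/k^2.
\end{equation}
Any field with values in $S_d$ has error at least the sum of the eigenvalues of $G^2$ beyond the first $\dim S_d$. This sum is at least $ch^2/d^2$, which settles all cases with bounded $d$. So let $d$, and hence $\Lambda$, be large.

Taking $k=d$ in (\ref{lowshell}) and (\ref{truetail}) gives $\err(\hat x)\ge c\,\omega_d/d$, which completes (3). It also gives $\err(\tilde x)\ge c\,\omega_d/d$ whenever $\omega_d\le1$. This includes all $d\le\log_2(1/h)$, because $\mu_d\le2^{2d+1}$.

It remains to treat $\omega_d>1$, with $n$ and $r$ as in Step 2. Suppose first that $d\ge(1+\epsilon)\log_2(1/h)$, that is, $h^2\ge4^{-d/(1+\epsilon)}$. The binomial formula for $\mu_k$ shows that $\omega_k>1$ at $k=\lfloor(1-\epsilon')d\rfloor$, for some $\epsilon'>0$ depending only on $\epsilon$ and all large $d$. So $n+1\le(1-\epsilon')d$, and $\mu_k/\mu_{k-1}\le1+C/r$ for $k\le n+1$. Hence $\omega_k\asymp1$ for $n-r<k\le n$. Summing (\ref{lowshell}) over these degrees gives
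$$\tr\Pi_{>n-r}\tilde\Sigma\ge cr/n\ge c/\Lambda.$$
By (\ref{truetail}) and (\ref{crit}), the corresponding trace for $\Sigma$ is at most $C/(d\Lambda)$. This completes (1).

Otherwise $d\le C\Lambda$, and (\ref{crit}) gives $n\asymp d\asymp\Lambda$. Since $\omega_{n+1}/\omega_n\le Cd$, one of $\omega_n$ and $1/\omega_{n+1}$ is at least $cd^{-1/2}$. So $\tr\Pi_{\ge n}\tilde\Sigma\ge cd^{-3/2}$, while $\tr\Pi_{\ge n}\Sigma\le Cd^{-2}$. Thus $\err(\tilde x)\ge cd^{-1/2}/\Lambda$, which completes (2). \hfill$\square$

\subsection{Proof of Proposition \ref{prop1}}
The operator $\Sigma^{LS}$ is the solution operator on $S_d$ of
$$\kappa^4\|v\|^2+2\kappa^2\|\nabla v\|^2+\sum_{T\in\tri}\|\Delta v\|_T^2.$$
The last term is nonnegative and vanishes on $S_1\subset S_d$. Define $G$ and $G_1$ with $\kappa^2/2$ in place of $\kappa^2$. Then (\ref{var}) gives $G_1\le2\kappa^2\Sigma^{LS}\le G$, and the claim follows from (\ref{hp}). \hfill$\square$

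\end{document}
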